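# REGULARIZATION OF GENERICALLY PERTURBED MULTIOBJECTIVE BILEVEL PROBLEMS AND THE KAKEYA PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel problems with jointly convex vector objectives and compact convex strategy sets, in which the follower selects a properly efficient response. The regularization by $\varepsilon$-properly efficient responses can converge to a wrong value. We ask whether it converges to the right one for almost every linear perturbation of the follower's objectives. We prove that it does, for any number of objectives and without smoothness, if the leader has at most four variables or the follower has at most three. In general, the question is a Kakeya problem. With $q$ follower variables, the answer is positive if the infimum of the Hausdorff dimensions of Besicovitch sets in $\mathbb R^{q+1}$ exceeds $q$, and there is a counterexample if this infimum is less than $q$. A positive answer in all dimensions therefore follows from the Hausdorff form of the Kakeya conjecture, and it implies the Minkowski form. Whenever the regularization is consistent, we characterize all properly efficient solutions by conjugate duality.

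**Keywords.** Besicovitch set; Bilevel optimization; Conjugate duality; Proper efficiency; Regularization.

**2020 Mathematics Subject Classification.** 90C29, 90C31, 90C46, 91A65, 28A78.

## 1. INTRODUCTION

The object of this paper is the vector bilevel problem

$$(S)\qquad v-\min_{x\in X,\ y\in\mathscr M(x)}F(x,y),$$

in which $\mathscr M(x)$ consists of the properly efficient solutions, in Geoffrion's sense, of

$$\mathscr P(x)\qquad v-\min_{y\in Y}f(x,y).$$

Throughout, $X\subset\mathbb R^p$ and $Y\subset\mathbb R^q$ are nonempty, compact and convex. The maps $F:\mathbb R^p\times\mathbb R^q\to\mathbb R^k$ and $f:\mathbb R^p\times\mathbb R^q\to\mathbb R^m$, with $k,m\ge2$, have convex components.

In the underlying game, a leader commits to $x$, and a follower accepts only efficient responses with bounded trade-offs. The leader may choose among these responses. The resulting feasible set is in general neither convex nor closed.

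We first recall some earlier work. In [5], Eichfelder described the feasible set of a multiobjective bilevel problem by means of a larger vector problem. In [2], Bonnel and Morgan gave a penalty method for weakly efficient responses. In [4], Dempe and Mehlitz compared bilevel problems having a vector lower level with their scalarized versions.

In [14], Lahlali, Saissi and Bouihat sought necessary and sufficient optimality conditions for $(S)$. They replaced $\mathscr M(x)$ by the set of $\varepsilon$-properly efficient responses and applied Fenchel–Lagrange duality. Their return to $(S)$ rests on [14, Theorem 3.1], according to which accumulation points of regularized solutions solve $(S)$. This assertion fails as stated, and even the optimal values can have the wrong limit (Example 3.1). The values converge correctly for every $F$ exactly when the graph of $\mathscr M$ is dense in the graph of the weakly efficient responses. We then call $f$ *consistent*.

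The density theorem of Arrow, Barankin and Blackwell [1] does not give consistency, since it concerns efficient outcomes rather than weakly efficient decisions. The closest generic result corresponds to linear objectives and no leader. It is the theorem of Ewald, Larman and Rogers [6] and Zalgaller [21] that, for almost every projection of a convex body, each boundary point of the image has one preimage; see also [17]. For a scalar smooth follower, Jiang et al. [9] obtained regularity at almost every $x$ from a random linear perturbation, while regularity at every $x$ can fail robustly [8]. A statement about almost every $x$ is insufficient here, because the leader may choose an exceptional one.

Our aim is to decide whether the perturbed objectives

$$f^B_i(x,y)=f_i(x,y)-\langle b_i,y\rangle,\qquad B=(b_1,\dots,b_m)\in(\mathbb R^q)^m,$$

are consistent for Lebesgue almost every $B$. We prove this in each of the following cases:

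- $p\le4$;
- $q\le3$;
- $f_1+\dots+f_m$ is strictly convex in $y$;
- $X$, $Y$ and $f$ are semialgebraic.

We also identify the obstacle in the general case. Let $(\mathscr G_q)$ be the statement that almost sure consistency holds for all problems with $q$ follower variables. Let $\kappa(n)$ be the infimum of the Hausdorff dimensions of Besicovitch sets in $\mathbb R^n$. Our main result (Theorem 5.4) shows that $(\mathscr G_q)$ is equivalent to an incidence property of rays in $\mathbb R^{q+1}$, and that

$$\kappa(q+1)>q\quad\Longrightarrow\quad(\mathscr G_q)\quad\Longrightarrow\quad\kappa(q+1)\ge q .$$

Consequently, the validity of $(\mathscr G_q)$ for all $q$ lies between the Hausdorff and Minkowski forms of the Kakeya conjecture. We do not prove it unconditionally.

Section 2 collects the background, and Section 3 identifies the limit of the regularization. Section 4 treats $p\le4$. Section 5 establishes the connection with the Kakeya problem. Optimality conditions are derived in Section 6, and Section 7 concludes.

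## 2. PRELIMINARIES

We write $Z=X\times Y$. The Lebesgue measure of $A$ is $|A|$, the closed ball is $\mathbb B(z,r)$, and $\Delta_n$ is the unit simplex of $\mathbb R^n$. The letter $C$ denotes positive constants that may change from line to line.

### 2.1. Background of multiobjective optimization

A feasible point $\bar z$ is *properly efficient* for $F$ if there is $M>0$ such that, for every feasible $z$,

$$M\max_i\big(F_i(z)-F_i(\bar z)\big)+\min_i\big(F_i(z)-F_i(\bar z)\big)\ge0. \tag{2.1}$$

This restates the definition in [7]. Replacing $F(\bar z)$ by $F(\bar z)-\varepsilon$ defines $\varepsilon$-proper efficiency. A point is *weakly efficient* if no feasible point is strictly better in all objectives. Any minimizer of a sum of the objectives with positive weights is properly efficient.

For $\mu\in\Delta_m$, put $v_\mu(x)=\min_{y\in Y}\mu^\top f(x,y)$.

**Theorem 2.1** (see [7, 15]). *Let $(x,y)\in Z$ and $\varepsilon\in\mathbb R^m_+$. The point $y$ is $\varepsilon$-properly efficient for $\mathscr P(x)$ if and only if $\mu^\top f(x,y)\le v_\mu(x)+\mu^\top\varepsilon$ for some $\mu\in\Delta_m$ with positive entries. It is weakly efficient if and only if $\mu^\top f(x,y)=v_\mu(x)$ for some $\mu\in\Delta_m$.*

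Let $L$ be a Lipschitz constant of all $f_i$ on $(X+\mathbb B(0,1))\times Y$. The function $v_\mu$ is convex, and its subgradients on $X$ have norm at most $L$. Hence, for $(x,y)\in Z$,

$$\mu^\top f(x,y)=v_\mu(x)\iff (x,y)\in\operatorname*{argmin}_{(x',y')\in Z}\{\mu^\top f(x',y')-\langle u,x'\rangle\}\ \text{ for some }u\in\mathbb B(0,L). \tag{2.2}$$

The same $L$ serves in (2.2) for every $f^B$.

### 2.2. Background of Besicovitch sets

A *Besicovitch set* is a compact subset of $\mathbb R^n$ containing a unit segment in every direction. The Hausdorff form of the Kakeya conjecture says that $\kappa(n)=n$ for all $n$. The Minkowski form says that, for all $n$, every Besicovitch set in $\mathbb R^n$ has lower box dimension $n$.

**Theorem 2.2** ([3, 20, 10]). *One has $\kappa(2)=2$, $\kappa(3)\ge5/2$ and $\kappa(4)>3$.*

Wang and Zahl [19] proved that $\kappa(3)=3$, but we do not need this.

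The Hausdorff content $\mathcal H^s_\infty(A)$ is the infimum of $\sum_i(\operatorname{diam}U_i)^s$ over countable open covers of $A$. It has the same null sets as $\mathcal H^s$. On compact sets, it is upper semicontinuous for the Hausdorff distance.

**Theorem 2.3** ([16, Chapter 8]). *Let $A,A'\subset\mathbb R^n$ be compact and $0<s\le n$.*

*i) The set $A$ carries a measure $\nu$ such that $\nu(\mathbb B(z,r))\le r^s$ for all $z,r$, and $\mathcal H^s_\infty(A)\le C\nu(A)$, where $C$ depends only on $n$.*

*ii) If $A'$ has upper box dimension zero, then $\dim_H(A\times A')\le\dim_HA$.*

## 3. THE SCALARIZED-REGULARIZED PROBLEM

Let $\Gamma^{pr}$, $\Gamma^w$ and $\Gamma^\varepsilon$ be the sets of $(x,y)\in Z$ such that $y$ is, respectively, properly, weakly and $\varepsilon$-properly efficient for $\mathscr P(x)$. A subscript $B$ indicates that $f$ is replaced by $f^B$. For $\lambda\in\operatorname{int}\mathbb R^k_+$ and $\varepsilon\in\operatorname{int}\mathbb R^m_+$, the problems used in [14] are

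$$(S^\lambda)\quad\min_{z\in\Gamma^{pr}}\lambda^\top F(z),\qquad\qquad(S^\lambda_\varepsilon)\quad\min_{z\in\Gamma^\varepsilon}\lambda^\top F(z).$$

**Definition 3.1.** The map $f$ is *consistent* if $\Gamma^{pr}$ is dense in $\Gamma^w$.

**Proposition 3.1.** *The set $\Gamma^w$ is compact, and $\Gamma^\varepsilon\to\Gamma^w$ in Hausdorff distance as $\varepsilon\to0$. The map $f$ is consistent if and only if*

$$\lim_{\varepsilon\to0}\inf(S^\lambda_\varepsilon)=\inf(S^\lambda)\quad\text{for all convex }F\text{ and all }\lambda .$$

*In that case, any accumulation point of solutions of $(S^\lambda_\varepsilon)$, as $\varepsilon\to0$, is the limit of a minimizing sequence of $(S^\lambda)$. If it is feasible, it is a properly efficient solution of $(S)$.*

*Proof.* The function $\mu^\top f(x,y)-v_\mu(x)$ is continuous on the compact set $Z\times\Delta_m$. By Theorem 2.1, $\Gamma^w$ is therefore compact and contains all accumulation points of $\Gamma^\varepsilon$ as $\varepsilon\to0$. If this function vanishes at $(z,\mu)$, it is less than $\min_i\varepsilon_i$ at $(z,\mu')$ for some nearby positive $\mu'$. Thus $\Gamma^w\subset\Gamma^\varepsilon$, and the convergence follows.

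Consequently, $\inf(S^\lambda_\varepsilon)\to\min_{\Gamma^w}\lambda^\top F$, and accumulation points of solutions attain this minimum. This gives all the assertions for a consistent $f$. If $z_0\in\Gamma^w\setminus\operatorname{cl}\Gamma^{pr}$, take $F_i(z)=\|z-z_0\|^2$ for all $i$. The regularized values are then zero, while $\inf(S^\lambda)>0$. □

**Example 3.1.** Let $X=Y=[0,1]$, $f=(0,y)$ and $F=(-y,-y)$. Then $\Gamma^{pr}=X\times\{0\}$ and $\Gamma^\varepsilon=Z$. Every regularized solution has $y=1$, which is not even efficient for the follower.

**Example 3.2.** Let $Y=[-1,2]$, $f=(y^2,(y-1)^2)$ and $F=(y,y)$. For all small $B$, the properly efficient responses form the open interval $(b_1/2,\,1+b_2/2)$, so $(S)$ has no solution. Thus feasibility of the accumulation points cannot be obtained by a generic perturbation.

## 4. CONSISTENCY WITH AT MOST FOUR LEADER VARIABLES

We show that, for almost every $B$, the follower is never indifferent over a two-dimensional set of optimal responses. Segments are then handled by connectedness. The first lemma is a familiar step in proofs of Sard's theorem.

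**Lemma 4.1.** *Let $p\le4$ and $A\subset\mathbb R^p$. If $T:A\to\mathbb R^2$ satisfies $\|T(z)-T(z')\|\le C\|z-z'\|^2$ on $A$, then $|T(A)|=0$.*

*Proof.* We may assume that $p=4$ and, after localizing and extending $T$ by continuity, that $A$ is compact. Take a grid of cubes of side $r$, and divide each cube into $N^4$ equal subcubes.

If all subcubes of a cube meet $A$, then any two points of $A$ in that cube are joined by a chain in $A$ with $O(N)$ steps of length $O(r/N)$. The image of this part of $A$ has diameter $O(r^2/N)$. Such cubes contribute a total area $O(N^{-2})$.

Any other cube meeting $A$ contributes $O(r^4)$ and contains a subcube disjoint from $A$. These cubes contribute at most $CN^4|\{z:0<\operatorname{dist}(z,A)\le2r\}|$. Let $r\to0$ and then $N\to\infty$. □

For $w=(u,\mu)\in\Omega:=\mathbb B(0,L)\times\Delta_n$, define $\ell_w(x,\theta)=\langle\mu,\theta\rangle-\langle u,x\rangle$ on $\mathbb R^p\times\mathbb R^n$. The next proof combines a cap covering in the manner of [6] with Minty's parametrization of monotone sets.

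**Lemma 4.2.** *Let $p\le4$, and let $A_0,A_1,A_2\subset\mathbb R^p\times\mathbb R^n$ be nonempty and compact. Let $\mathscr Z$ be the set of $(s_1,s_2)\in\mathbb R^n\times\mathbb R^n$ for which there are $w\in\Omega$ and minimizers $\xi_j$ of $\ell_w$ on $A_j$, $j=0,1,2$, such that*

$$\xi_1-\xi_0=(0,s_1),\qquad\xi_2-\xi_0=(0,s_2).$$

*Then $|\mathscr Z|=0$.*

*Proof.* The set $\mathscr Z$ is compact. We call $w$ a witness of $(s_1,s_2)$. Put $d=p+n$ and

$$K=\operatorname{conv}(A_0+A_1+A_2)+\mathbb B(0,1),\qquad h_w=\ell_w-\min_K\ell_w,\qquad h^j_w=\ell_w-\min_{A_j}\ell_w .$$

Consider the caps $K(w,\delta)=\{\xi\in K:h_w(\xi)\le\delta\}$. By adding minimizers from the other summands of $K$, we obtain two facts:

(a) the set $\{\xi\in A_j:h^j_w(\xi)\le\delta\}$ has a translate inside $K(w,\delta)$;

(b) if $\xi_j$ minimizes $\ell_w$ on $A_j$, then $h^j_{w'}(\xi_j)\le\max_{K(w,0)}h_{w'}$ for all $w'\in\Omega$.

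Let $D(w,\delta)=\{s:(0,s)\in K(w,\delta)-K(w,\delta)\}$. Then $D(w,0)\subset\mu^\perp$. We call $w$ *flat* if $\dim D(w,0)=n-1$.

*Step 1: comparison of caps.* Fix a small $\delta>0$. By John's theorem, there are a point $c_w$ and a centered ellipsoid $\mathcal E_w$ with

$$c_w+\mathcal E_w\subset K(w,\delta)\subset c_w+d\,\mathcal E_w .$$

Call $c_w+\frac12\mathcal E_w$ the core of $w$. We claim that, if the cores of $w$ and $w'$ share a point $\zeta$, then

$$K(w,\delta)\subset K(w',M\delta),\qquad M=8d+2. \tag{4.1}$$

Indeed, for $\xi\in K(w,\delta)$, the point $\xi^-=\zeta-(\xi-\zeta)/(4d)$ lies in $K(w,\delta)$. The affine function $h_{w'}-h_w$ is at most $\delta$ at $\zeta$ and at least $-\delta$ at $\xi^-$. It is therefore at most $(8d+1)\delta$ at $\xi$, which gives (4.1).

*Step 2: witnesses that are not flat.* The sets $D(w,\delta)$ lie in the slabs $|\langle\mu,s\rangle|\le\delta$ and decrease to $D(w,0)$ as $\delta\downarrow0$. If $w$ is not flat, it follows that $|D(w,\delta)|=o(\delta)$. Given $\eta>0$, such a $w$ thus belongs, for large $N$, to

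$$\Omega_{\eta,N}=\{w\in\Omega:|D(w,\delta)|\le\eta\delta\text{ for all }0<\delta\le1/N\}.$$

Take a small $\delta\le1/(MN)$ and a maximal family $(w_i)$ in $\Omega_{\eta,N}$ with disjoint cores. The constants below do not depend on $\eta$, $N$ or $\delta$. Put

$$Q_i=K(w_i,M\delta)-K(w_i,M\delta),\qquad \sigma_i=|D(w_i,M\delta)|\le M\eta\delta .$$

The cores lie within distance $\sqrt n\,\delta$ of the boundary of $K$, so their total volume is $O(\delta)$. Convexity gives $Q_i\subset2dM\mathcal E_{w_i}$. Hence $\sum_i|Q_i|\le C\delta$.

Since the unit ball is a summand of $K$, the set $Q_i$ contains a centered ball of radius $\sqrt\delta/C$ in $\ker\ell_{w_i}$. The vectors $(x,\langle u_i,x\rangle\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$, belong to this kernel. Thus the projection of $Q_i$ on $\mathbb R^p$ contains a centered ball of radius $\sqrt\delta/C$. Over the ball of half that radius, each fiber of $Q_i$ contains a translate of $\frac12D(w_i,M\delta)$. Therefore $\delta^{p/2}\sigma_i\le C|Q_i|$, and

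$$\sum_i\sigma_i\le C\delta^{1-p/2}.$$

Let $(s_1,s_2)$ have a witness $w\in\Omega_{\eta,N}$. Its core meets the core of some $w_i$. By (4.1), (b) and (a), the point $(0,s_j)$ lies in a translate of $Q_i$ depending only on $i$ and $j$. This confines $s_j$ to a translate of $2D(w_i,M\delta)$. All these pairs therefore form a set of outer measure at most

$$C\sum_i\sigma_i^2\le C\eta\,\delta^{2-p/2}\le C\eta .$$

The sets $\Omega_{\eta,N}$ increase with $N$. Letting $N\to\infty$ and then $\eta\to0$, we find a Borel null set $\mathscr Z_0$ containing every pair that has a nonflat witness.

*Step 3: flat witnesses.* The map $\pi(x,\theta)=(\theta_i-\theta_n)_{i<n}$ is injective on $\{0\}\times\mu^\perp$. If $w$ is flat, $\pi$ thus maps the relative interior of $K(w,0)$ onto an open subset of $\mathbb R^{n-1}$. Choose a relative interior point $\zeta=(x,\theta)$ with $\pi(\zeta)$ rational. Choose also an integer $N\ge1$ such that $\zeta-(\xi-\zeta)/N\in K(w,0)$ for all $\xi\in K(w,0)$. Since $h_{w'}$ is affine and nonnegative on $K$,

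$$\max_{K(w,0)}h_{w'}\le(N+1)h_{w'}(\zeta)\qquad\text{for all }w'\in\Omega. \tag{4.2}$$

The values of $\pi(\zeta)$ and $N$ divide the pairs with flat witnesses into countably many classes.

Fix a class and a plane $\Pi=\{(s_1^0+t_1\mathbf 1,\ s_2^0+t_2\mathbf 1):t\in\mathbb R^2\}$. Consider two pairs of this class in $\Pi$, and mark the data of the second by primes. Then

$$t_j-t_j'=\langle\mu',s_j-s_j'\rangle=h^j_{w'}(\xi_j)-h^0_{w'}(\xi_0).$$

Moreover, $\theta-\theta'$ is a multiple of $\mathbf 1$, so $\langle\mu-\mu',\theta-\theta'\rangle=0$. From (b) and (4.2), we get

$$|t_j-t_j'|\le(N+1)\big(h_{w'}(\zeta)+h_w(\zeta')\big)=(N+1)\langle u-u',x-x'\rangle\le\frac{N+1}4\|(u+x)-(u'+x')\|^2 .$$

Thus $t$ is a function of $u+x$ to which Lemma 4.1 applies. The Borel set $\mathscr Z\setminus\mathscr Z_0$ therefore meets every such plane in a null set. Fubini's theorem completes the proof. □

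**Theorem 4.1.** *If $p\le4$, then $f^B$ is consistent for almost every $B$.*

*Proof.* Let $(\bar x,\bar y)\in\Gamma^w_B$ have a weight $\mu$ as in Theorem 2.1, and let $I$ be the support of $\mu$. Define the compact convex set

$$\Phi=\{y\in Y:f_i^B(\bar x,y)\le f_i^B(\bar x,\bar y)\text{ for all }i\in I\}.$$

Because $\bar y$ minimizes $\mu^\top f^B(\bar x,\cdot)$, all these inequalities are equalities on $\Phi$.

*Step 1: for almost every $B$, all sets $\Phi$ have dimension at most one.* Suppose that $\dim\Phi\ge2$. For some coordinate projection $P:\mathbb R^q\to\mathbb R^2$, the set $P\Phi$ then contains rational points $a_0$, $a_1=a_0+(\rho,0)$ and $a_2=a_0+(0,\rho)$, with $\rho>0$. Choose $y^j\in\Phi$ with $Py^j=a_j$.

There are countably many choices of $(I,P,a_0,\rho)$, and we fix one. Let $s_1,s_2\in\mathbb R^I$ collect the two coordinates of $Pb_i$, $i\in I$. Fix the remaining entries of $B$, and write

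$$(f_i^B(x,y))_{i\in I}=\tilde f(x,y)-(Py)_1s_1-(Py)_2s_2 .$$

Put $A_j=\{(x,\tilde f(x,y)):(x,y)\in Z,\ Py=a_j\}$. By (2.2), with one $u\in\partial v_\mu(\bar x)$ for all three points, $\xi_j=(\bar x,\tilde f(\bar x,y^j))$ minimizes $\ell_{(u,\mu)}$ on $A_j$. Moreover, $\xi_j-\xi_0=(0,\rho s_j)$ for $j=1,2$. The existence of such minimizers for some $w\in\Omega$ is a closed condition on $B$. By Lemma 4.2 and Fubini's theorem, it defines a null set.

*Step 2: a second null set.* For $\omega=(x,r)\in X\times\mathbb R^I$ and $t\ge0$, put

$$R_B^t(\omega)=\operatorname*{argmin}_{y\in Y}\Big\{\max_{i\in I}\big(f_i^B(x,y)-r_i\big)+t\sum_{i=1}^mf_i^B(x,y)\Big\}.$$

These sets are nonempty, compact, convex and upper semicontinuous in $(B,\omega,t)$. If $t>0$, their elements are properly efficient, by the minimax theorem.

Fix $I$, a coordinate $l$ and a rational $\alpha$. Let $O$ be the intersection of a rational open ball with $X\times\mathbb R^I$. Call $B$ exceptional if some $R_B^0(\omega)$, $\omega\in O$, meets $\{y_l>\alpha\}$, but none is contained in it. The exceptional set is Borel.

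Let $B'$ result from increasing the $l$-th entry of every $b_i$ by the same positive amount. Adding the two optimality inequalities shows that $y_l'\ge y_l$ for all $y\in R^0_B(\omega)$ and $y'\in R^0_{B'}(\omega)$. Each line in this direction thus contains at most one exceptional $B$, so the exceptional set is null. The same holds with $\{y_l<\alpha\}$. We discard all these countably many null sets.

*Step 3: approximation.* Let $B$ avoid the null sets above, and put $\bar\omega=(\bar x,(f_i^B(\bar x,\bar y))_{i\in I})$. Then $R^0_B(\bar\omega)=\Phi$. If $\Phi=\{\bar y\}$, the points of $R^t_B(\bar\omega)$ tend to $\bar y$ as $t\downarrow0$, and we are done.

Otherwise, $\Phi$ is a segment on which some coordinate $y_l$ is not constant. Take $\hat y$ in its relative interior with $\alpha=\hat y_l$ rational, and take $O\ni\bar\omega$. By Step 2, there are $\omega^\pm\in O$ with

$$R^t_B(\omega^\pm)\subset\{y:\pm(y_l-\alpha)>0\}$$

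for $t=0$, and hence for all small $t>0$. The union of the sets $R^t_B(\omega)$ over $\omega\in[\omega^-,\omega^+]$ is connected, so it contains a point with $y_l=\alpha$.

Let $O$ shrink to $\bar\omega$ and let $t\downarrow0$. These points converge to the only point of $\Phi$ with $y_l=\alpha$, which is $\hat y$. Thus $(\bar x,\hat y)\in\operatorname{cl}\Gamma^{pr}_B$. Such points $\hat y$ are dense in $\Phi$, and so $(\bar x,\bar y)\in\operatorname{cl}\Gamma^{pr}_B$. □

## 5. CONSISTENCY AND THE KAKEYA PROBLEM

Suppose that $m=2$ and that $f$ is differentiable, and let $e,a$ be the gradients in $y$ of $f_1,f_2$ at a point with $y\in\operatorname{int}Y$. This point is weakly efficient for $f^B$ if $b_1=e$. It is properly efficient exactly when $b_1+tb_2=e+ta$ for some $t>0$. The first condition says that two rays have the same origin, and the second that they meet later. This leads to the following property.

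### 5.1. An incidence property of rays

For a compact set $\Sigma\subset\mathbb R^q\times\mathbb R^q$ and an interval $J\subset(0,\infty)$, put

$$E(\Sigma)=\{e:(e,a)\in\Sigma\text{ for some }a\},\qquad N_J(\Sigma)=\{(e+ta,t):(e,a)\in\Sigma,\ t\in J\}.$$

We write $N(\Sigma)$ when $J=(0,\infty)$.

$(\mathscr L_q)$ For every compact $\Sigma\subset\mathbb R^q\times\mathbb R^q$ and almost every $(b,c)\in E(\Sigma)\times\mathbb R^q$, there are $(e,a)\in\Sigma$ and $t>0$ such that $b+tc=e+ta$.

We pass between the sets $N(\Sigma)$ and Besicovitch sets by the projective map used by Tao [18], namely $T(y,t)=(y/t,1/t)$. It is a smooth involution of $\{t>0\}$, and

$$T(e+ta,t)=(a+\tau e,\tau),\qquad\tau=1/t. \tag{5.1}$$

The next two lemmas adapt known ideas: the category method of Körner [13], and the use of additive complements by Keleti and Máthé [12] to compare forms of the Kakeya conjecture. We prove the versions that we need.

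**Lemma 5.1.** *Let $s>1$, and let $J\subset(0,\infty)$ be a nondegenerate compact interval. Suppose that there are uniformly bounded compact sets $\Sigma_n$ with $|E(\Sigma_n)|\ge\alpha>0$ and $\mathcal H^s_\infty(N_J(\Sigma_n))\to0$. Then some compact $\Sigma$ satisfies $|E(\Sigma)|\ge1$ and $\mathcal H^s(N(\Sigma))=0$.*

*Proof.* The compact sets $\Sigma$ with $|E(\Sigma)|\ge1$ form a complete space $\mathscr K$ for the Hausdorff distance. For $\eta>0$, the set $\{\Sigma\in\mathscr K:\mathcal H^s_\infty(N_J(\Sigma))<\eta\}$ is open. We show that it is dense.

Let $\Sigma\in\mathscr K$ and $0<\delta<1$, and choose $R$ with $\Sigma_n\subset\mathbb B(0,R)$ for all $n$. Let $O$ and $O'$ be the open neighborhoods of $E(\Sigma)$ of radii $\delta$ and $(R+1)\delta$. Then $|O|>1$. If $v$ is uniformly distributed in $O'$, each point of $O$ belongs to $v+\delta E(\Sigma_n)$ with probability at least $\alpha\delta^q/|O'|$. Hence there is $M$, independent of $n$, such that suitable $v_1,\dots,v_M\in O'$ satisfy

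$$\Big|\bigcup_{i=1}^M\big(v_i+\delta E(\Sigma_n)\big)\Big|\ge1 .$$

Choose $a_i$ with $\operatorname{dist}((v_i,a_i),\Sigma)\le(R+1)\delta$. Let $\Sigma'$ be the union of the sets $(v_i,a_i)+\delta\Sigma_n$ and of a finite $\delta$-net of $\Sigma$. Then $\Sigma'\in\mathscr K$, and its distance from $\Sigma$ is at most $(2R+1)\delta$.

The set $N_J(\Sigma')$ consists of finitely many segments and of the images of $N_J(\Sigma_n)$ under the $M$ maps $(y,t)\mapsto(v_i+ta_i+\delta y,t)$. Their Lipschitz constants are bounded independently of $n$. Thus $\mathcal H^s_\infty(N_J(\Sigma'))<\eta$ for large $n$.

Replacing $(e,a)$ by $(e,a/\rho)$ shows that the hypothesis also holds for $\rho J$, for every rational $\rho>0$. These intervals cover $(0,\infty)$, and Baire's theorem gives $\Sigma$. □

**Lemma 5.2.** *Let $s>1$. If $\kappa(q+1)<s$, there is a compact $\Sigma$ with $|E(\Sigma)|>0$ and $\mathcal H^s(N(\Sigma))=0$. Conversely, if such a $\Sigma$ exists, then $\kappa(q+1)\le s$.*

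*Proof.* Let $K\subset\{t\ge1\}$ be a Besicovitch set with $\mathcal H^s(K)=0$. For a nondegenerate compact rational interval $J'\subset(0,\infty)$ and an integer $R$, consider the compact set

$$\{(e,a)\in\mathbb B(0,R):(a+\tau e,\tau)\in K\text{ for all }\tau\in J'\}.$$

The first projections of these sets cover $\mathbb R^q$, so one of them has positive measure. By (5.1), Lemma 5.1 applies to the corresponding constant sequence, with $J=\{1/\tau:\tau\in J'\}$.

For the converse, put $E=E(\Sigma)$. We construct a compact set $A$ of upper box dimension zero such that $E+A$ contains a ball. Let $r_j=2^{-j^3}$ and

$$\rho_j(z)=\frac{|E\cap\mathbb B(z,r_j)|}{|\mathbb B(0,r_j)|},\qquad G_j=\{\rho_j\ge\theta_j\},\qquad H_j=G_j+\mathbb B(0,r_j).$$

Here $\theta_1>0$ is chosen so that $G_1\ne\emptyset$, and $\theta_{j+1}=2^{-q-1}\theta_j$. For $z\in G_j$, the integral of $\rho_{j+1}$ over $\mathbb B(z,2r_j)$ is at least $\theta_j|\mathbb B(0,r_j)|$. The points outside $G_{j+1}$ contribute at most half of that amount. Hence

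$$|G_{j+1}\cap\mathbb B(z,2r_j)|\ge\tfrac12\theta_j|\mathbb B(0,r_j)|.$$

For $w\in H_j$ and $v$ uniformly distributed in $\mathbb B(0,3r_j)$, it follows that $w-v\in G_{j+1}$ with probability at least $3^{-q}\theta_j/2$. Take independent samples $v$, and apply a union bound over an $r_{j+1}$-net of $H_j$ with $O(r_{j+1}^{-q})$ points. This gives a set $A_j\subset\mathbb B(0,3r_j)$ with at most $C^j$ elements such that $H_j\subset H_{j+1}+A_j$.

The set $A=\sum_{j\ge1}A_j$ is compact. Since $H_j$ lies within $2r_j$ of $E$, we have $H_1\subset E+A$. Moreover, $A$ is covered by $C^{j^2}$ balls of radius $6r_{j+1}$, so its upper box dimension is zero.

Let $\tilde\Sigma=\Sigma+(A\times\{0\})$. The set $N_{[1,2]}(\tilde\Sigma)$ is a Lipschitz image of $N_{[1,2]}(\Sigma)\times A$, so its dimension is at most $s$ by Theorem 2.3. Its image under $T$ contains segments of length $1/2$ in an open set of directions. Finitely many rotated and dilated copies of this image form a Besicovitch set. □

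**Theorem 5.1.** *If $\kappa(q+1)>q$, then $(\mathscr L_q)$ holds. If $\kappa(q+1)<q$, then $(\mathscr L_q)$ fails.*

*Proof.* Put $\pi_c(y,t)=y-tc$ and $V_c=\pi_c(N(\Sigma))$. The conclusion of $(\mathscr L_q)$ holds at $(b,c)$ exactly when $b\in V_c$, and these pairs form a $\sigma$-compact set.

If $\kappa(q+1)<q$, then $q>1$. Lemma 5.2 with $s=q$ gives a set $\Sigma$ with $|E(\Sigma)|>0$ and $|V_c|=0$ for every $c$. Thus $(\mathscr L_q)$ fails.

Now let $q<s<\kappa(q+1)$, and suppose that $(\mathscr L_q)$ fails for $\Sigma$. By the theorems of Lebesgue and Fubini, there are a point $b_0$ and a bounded set $\Lambda$ of positive measure such that $b_0$ is a density point of $E(\Sigma)\setminus V_c$ for all $c\in\Lambda$. Put

$$\Sigma_n=\{(n(e-b_0),a):(e,a)\in\Sigma,\ \|e-b_0\|\le1/n\},\qquad N_n=N_{[1,2]}(\Sigma_n).$$

These sets are uniformly bounded, and $|E(\Sigma_n)|\to|\mathbb B(0,1)|$. Since $\pi_c(N_n)\subset n(V_c-b_0)$, we also have

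$$|\pi_c(N_n)|\to0\qquad\text{for every }c\in\Lambda. \tag{5.2}$$

Lemmas 5.1 and 5.2 imply that $\liminf_n\mathcal H^s_\infty(N_n)>0$. For large $n$, Theorem 2.3 thus gives probability measures $\nu_n$ on $N_n$ with $\nu_n(\mathbb B(z,r))\le Cr^s$. As $s>q$,

$$\iint\|z-z'\|^{-q}\,d\nu_n(z)\,d\nu_n(z')\le C, \tag{5.3}$$

with $C$ independent of $n$.

We now use the energy argument from the proof of Marstrand's projection theorem [16, Chapter 9]. For $z=(y,t)\ne0$ and $\delta>0$,

$$|\{c\in\Lambda:\|\pi_c(z)\|\le\delta\}|\le C\delta^q\|z\|^{-q}. \tag{5.4}$$

This is clear if $\|z\|\le2\delta$. Otherwise, the set is empty unless $|t|\ge\|z\|/C$, and it then lies in a ball of radius $\delta/|t|$.

Partition $\mathbb R^q$ into cubes of diameter $\delta$. The Cauchy–Schwarz inequality, applied to the masses that the image of $\nu_n$ under $\pi_c$ gives to these cubes, yields

$$\frac1{|\pi_c(N_n)+\mathbb B(0,\delta)|}\le C\delta^{-q}\,(\nu_n\otimes\nu_n)\{(z,z'):\|\pi_c(z-z')\|\le\delta\}.$$

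Integrate over $\Lambda$, use (5.3) and (5.4), and let $\delta\downarrow0$. We obtain $\int_\Lambda|\pi_c(N_n)|^{-1}dc\le C$ for all large $n$. By Fatou's lemma, this contradicts (5.2). □

### 5.2. Sufficient conditions for almost sure consistency

**Theorem 5.2.** *The map $f^B$ is consistent for almost every $B$ under any one of the following assumptions:*

*i) $(\mathscr L_q)$ holds, which is the case for $q\le3$;*

*ii) $X$, $Y$ and $f$ are semialgebraic;*

*iii) for each $x\in X$, the function $g(x,\cdot)=\sum_{i=1}^mf_i(x,\cdot)$ is strictly convex on $Y$.*

*Proof.* The assertion about $q\le3$ follows from Theorems 2.2 and 5.1.

For a closed ball $U$ and an index $j$, let $\mathscr B(U,j)$ be the set of $B$ such that some point of $\Gamma^w_B\cap U$ has a weight $\mu\in\Delta_m$ with $\mu_j=0$. This set is closed. It suffices to prove the following claim.

*For every open set $O$, every $z_0=(x_0,y_0)\in O\cap Z$ and every $j$, there is a closed ball $U\subset O$ centered at $z_0$ such that $\Gamma^{pr}_B$ meets $O$ for almost every $B\in\mathscr B(U,j)$.*

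Indeed, countably many such balls cover $O\cap Z$, and $O$ may be restricted to a countable base. Any weight of a point of $\Gamma^w_B\setminus\Gamma^{pr}_B$ has a zero entry. The set of $B$ with $\Gamma^{pr}_B\cap O\ne\emptyset$ is $\sigma$-compact, so Fubini's theorem may be used in proving the claim.

We may take $j=m$. Use the linear coordinates

$$b=b_1,\qquad c=b_1+\dots+b_m,\qquad d_i=b_i-b_1\quad(1<i<m).$$

Fix the $d_i$, and put $d_1=0$ and $g=\sum_if_i$. For $\mu\in\Delta_m$ with $\mu_m=0$, let $\varphi_{x,\mu}(y)=\sum_{i<m}\mu_i(f_i(x,y)-\langle d_i,y\rangle)$. Then, for $t\ge0$,

$$\sum_{i=1}^m(\mu_i+t)f_i^B(x,y)=\varphi_{x,\mu}(y)+tg(x,y)-\langle b+tc,y\rangle. \tag{5.5}$$

Given $U$ and $R>0$, let $\Sigma$ consist of the pairs $(e,a)$ with $\|e\|\le R$ for which there are $(x,y)\in U\cap Z$ and such a weight $\mu$ satisfying

$$y\in\operatorname*{argmin}_Y\big(\varphi_{x,\mu}-\langle e,\cdot\rangle\big),\qquad a\in\partial_yg(x,y). \tag{5.6}$$

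The set $\Sigma$ is compact. For $\|b\|\le R$, we have $B\in\mathscr B(U,m)$ if and only if $b\in E(\Sigma)$. Since $R$ is arbitrary, it remains to treat almost every $(b,c)\in E(\Sigma)\times\mathbb R^q$.

*Case i).* Take any $U\subset O$. For almost every $(b,c)$, there are $(e,a)\in\Sigma$ and $t>0$ with $b+tc=e+ta$. The associated point $y$ in (5.6) minimizes both $\varphi_{x,\mu}-\langle e,\cdot\rangle$ and $g(x,\cdot)-\langle a,\cdot\rangle$ on $Y$. It therefore minimizes (5.5). The weights $\mu_i+t$ are positive, so $(x,y)\in\Gamma^{pr}_B\cap O$.

*Case ii).* The set $\Sigma$ is semialgebraic. It thus has a selection $e\mapsto(e,a(e))$ that is $C^1$ on an open set of full measure in $E(\Sigma)$. For $b$ in that set and any $c$, the implicit function theorem solves $e+ta(e)=b+tc$ for small $t>0$. We conclude as in Case i).

*Case iii).* Choose $a_0\in\partial_yg(z_0)$ and put $\gamma(x,y)=g(x,y)-\langle a_0,y\rangle$. The point $y_0$ is the unique minimizer of $\gamma(x_0,\cdot)$ on $Y$. By compactness, we can take $U$ so small that

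$$(x,y)\in U\cap Z,\quad y'\in Y,\quad\gamma(x,y')\le\gamma(x,y)\quad\Longrightarrow\quad(x,y')\in O .$$

Let $c\ne a_0$. For almost every $b\in E(\Sigma)$, there is $t>0$ with $e=b+t(c-a_0)\in E(\Sigma)$, since each line parallel to $c-a_0$ contains at most one exception. Take $(x,y,\mu)$ associated with $e$, and let $y'$ minimize (5.5) on $Y$. The function (5.5) equals $\varphi_{x,\mu}-\langle e,\cdot\rangle+t\gamma(x,\cdot)$. Hence $\gamma(x,y')\le\gamma(x,y)$, and $(x,y')\in\Gamma_B^{pr}\cap O$. □

**Remark 5.1.** This proof uses only that $f$ is continuous and convex in $y$. Joint convexity was used in Theorem 4.1.

### 5.3. Necessity of the incidence property

We next realize an arbitrary compact family of rays by a jointly convex follower. The map $\psi$ below is built like Kaufman's singular map [11].

**Theorem 5.3.** *Suppose that $(\mathscr L_q)$ fails. Let $m=2$, $p=10q$, $X=[0,1]^p$ and $Y=\mathbb B(0,1)$. There are convex functions $f_1,f_2$, of class $C^2$ near $Z$, such that for all $B$ in a set of positive measure:*

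*i) every point of $\Gamma^{pr}_B$ satisfies $\|y\|=1$;*

*ii) $\Gamma^w_B$ contains a point with $y=0$.*

*For these $B$, with $F_1=F_2=\|y\|^2$ and $\lambda_1+\lambda_2=1$, one has $\inf(S^\lambda)=1$ and $\inf(S^\lambda_\varepsilon)=0$ for every $\varepsilon\in\operatorname{int}\mathbb R^2_+$.*

*Proof.* By Theorems 2.2 and 5.1, $q\ge4$. Let $\Sigma$ violate $(\mathscr L_q)$.

*Step 1: parametrization of $\Sigma$.* Start with the cube $X$. Divide each cube into $2^p$ equal cubes, and shrink each of them by the factor $1/2$ about its center to obtain the children. Cubes of generation $n$ have side $4^{-n}$. Let $\mathscr C$ be the resulting Cantor set.

Since $2^p=32^{2q}$, we can attach to each cube $Q$ of generation $n$ a nonempty compact set $\Sigma_Q$ of diameter at most $C\,32^{-n}$. We do so in such a way that $\Sigma_X=\Sigma$ and each $\Sigma_Q$ is the union of the sets attached to its children, repetitions being allowed. Choose $v_Q\in\Sigma_Q$, and let $Q^-$ be the parent of $Q$.

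Let $\chi_Q:\mathbb R^p\to[0,1]$ be rescaled copies of one smooth function, equal to $1$ on $Q$ and supported in the interior of the doubled cube. Define

$$\psi=(\psi_1,\psi_2)=v_X+\sum_{Q\ne X}\chi_Q\,(v_Q-v_{Q^-}).$$

The terms of generation $n$ have disjoint supports and $C^2$ norms $O(16^n32^{-n})$. Thus $\psi$ is $C^2$ and bounded, together with its first two derivatives. By construction, $\psi(\mathscr C)=\Sigma$ and $D\psi=0$ on $\mathscr C$. Outside $\mathscr C$, the values of $\psi$ lie in the countably many segments $[v_{Q^-},v_Q]$.

*Step 2: the follower.* For $M>2\sup\|D^2\psi\|$, put

$$f_i(x,y)=\max_{u\in\mathbb R^p}\Big\{M\langle u,x\rangle-\frac M2\|u\|^2+\langle\psi_i(u),y\rangle\Big\},\qquad i=1,2 .$$

These functions are finite and jointly convex. For $\|y\|<2$, the expression in braces is strongly concave in $u$. Its maximizer $u_i(x,y)$ is the unique solution of

$$M(x-u)+D\psi_i(u)^\top y=0 .$$

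The map $u_i$ is $C^1$ and $\nabla f_i=(Mu_i,\psi_i(u_i))$, so $f_i$ is $C^2$ there.

If $x\in\mathscr C$, then $u_1=u_2=x$. If $u_i\in\mathscr C$, then $x=u_i$. Hence, for $x\notin\mathscr C$, neither maximizer lies in $\mathscr C$. On $Z$, we therefore have

$$(\nabla_yf_1,\nabla_yf_2)\in\Sigma\cup\Sigma',$$

where $\Sigma'$ is a countable union of products of two segments.

*Step 3: the perturbations.* A point of $\Gamma^{pr}_B$ with $\|y\|<1$ gives $(e,a)\in\Sigma\cup\Sigma'$ and $t>0$ with $b_1+tb_2=e+ta$. For fixed $b_2$, the set

$$\{e+t(a-b_2):(e,a)\in\Sigma',\ t>0\}$$

has Hausdorff dimension at most $3<q$. So $\Sigma'$ plays no role for almost every $B$. By the choice of $\Sigma$, assertion i) holds on a subset of $E(\Sigma)\times\mathbb R^q$ of positive measure.

For such a $B$, choose $x\in\mathscr C$ with $\psi_1(x)=b_1$. Then $f_1^B(x,\cdot)$ is constant on $Y$, so $(x,0)\in\Gamma^w_B$. The last assertion follows from $\Gamma^w_B\subset\Gamma^\varepsilon_B$. □

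We can now prove the main result. Recall the statement in question.

$(\mathscr G_q)$ For all $p$ and $m$, and all $X\subset\mathbb R^p$, $Y\subset\mathbb R^q$ and $f$ as in Section 1, the map $f^B$ is consistent for almost every $B$.

**Theorem 5.4.** *For every $q\ge1$, the statements $(\mathscr G_q)$ and $(\mathscr L_q)$ are equivalent, and*

$$\kappa(q+1)>q\ \Longrightarrow\ (\mathscr G_q)\ \Longrightarrow\ \kappa(q+1)\ge q .$$

*In particular:*

*i) $(\mathscr G_1)$, $(\mathscr G_2)$ and $(\mathscr G_3)$ hold;*

*ii) the Hausdorff form of the Kakeya conjecture implies $(\mathscr G_q)$ for all $q$;*

*iii) if $(\mathscr G_q)$ holds for all $q$, then the Minkowski form of the Kakeya conjecture holds in all dimensions.*

*Proof.* Theorems 2.2 and 5.1–5.3 give everything except iii), for which we use the usual product argument. Suppose that a Besicovitch set $K\subset\mathbb R^n$ has lower box dimension $n-\eta$, with $\eta>0$. The product $K^j$ is a Besicovitch set in $\mathbb R^{nj}$. Its lower box dimension, and hence its Hausdorff dimension, is at most $nj-\eta j$. For $j>1/\eta$ and $q=nj-1$, we get $\kappa(q+1)<q$, so $(\mathscr G_q)$ fails. □

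## 6. OPTIMALITY CONDITIONS FOR PROBLEM $(S)$

Under consistency, a decomposition of the type used in [14] characterizes all properly efficient solutions, including those that minimize no weighted sum of the $F_i$. Write $h^*$ for the conjugate of $h$, and $h_Z^*(z^*)=\sup_{z\in Z}\{\langle z^*,z\rangle-h(z)\}$. For $\mu\in\Delta_m$ and $u\in\mathbb B(0,L)$, define

$$G_{\mu,u}(x,y)=\mu^\top f(x,y)-\langle u,x\rangle+(\mu^\top f)^*_Z(u,0).$$

**Theorem 6.1.** *Let $f$ be consistent and $\bar z\in\Gamma^{pr}$. Then $\bar z$ is a properly efficient solution of $(S)$ if and only if there is $\rho\in(0,1/k]$ with the following property. For every $\delta>0$ there is $\beta>0$ such that, for all $\mu\in\Delta_m$ and $u\in\mathbb B(0,L)$, one can find $\lambda\in\Delta_k$ with $\min_i\lambda_i\ge\rho$ and $z_1^*,\dots,z_k^*\in\mathbb R^{p+q}$ satisfying*

$$\sum_{i=1}^k\lambda_i\big(F_i(\bar z)+F_i^*(z_i^*)\big)+(\beta G_{\mu,u})^*_Z\Big(-\sum_{i=1}^k\lambda_iz_i^*\Big)\le\delta. \tag{6.1}$$

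*Proof.* Put $d_i=F_i(z)-F_i(\bar z)$ and

$$H_\rho(z)=\max\{\lambda^\top d:\lambda\in\Delta_k,\ \min_i\lambda_i\ge\rho\}=(1-k\rho)\max_id_i+\rho\sum_id_i .$$

If (2.1) holds, then $H_\rho(z)\ge0$ for $\rho=1/(k(1+M))$. Conversely, $H_\rho(z)\ge0$ implies (2.1) with $M=1/\rho$. Thus $\bar z$ is properly efficient if and only if $H_\rho\ge0$ on $\Gamma^{pr}$ for some $\rho$. By consistency, we may replace $\Gamma^{pr}$ by $\Gamma^w$.

The function $G_{\mu,u}(z)$ is continuous and nonnegative on the compact set $Z\times\Delta_m\times\mathbb B(0,L)$. By (2.2), it vanishes for some $(\mu,u)$ exactly when $z\in\Gamma^w$. Hence $H_\rho\ge0$ on $\Gamma^w$ if and only if, for every $\delta>0$, there is $\beta>0$ with

$$\min_Z(H_\rho+\beta G_{\mu,u})\ge-\delta\qquad\text{for all }(\mu,u).$$

By the minimax theorem, this inequality means that some admissible $\lambda$ satisfies $\min_Z(\lambda^\top F+\beta G_{\mu,u})\ge\lambda^\top F(\bar z)-\delta$. Since the $F_i$ are finite, Fenchel's theorem gives

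$$\min_Z(\lambda^\top F+\beta G_{\mu,u})=\max_{z_1^*,\dots,z_k^*}\Big\{-\sum_i\lambda_iF_i^*(z_i^*)-(\beta G_{\mu,u})_Z^*\Big(-\sum_i\lambda_iz_i^*\Big)\Big\}.$$

The inequality is therefore equivalent to (6.1). □

**Remark 6.1.** In the cases of Theorems 4.1 and 5.2, this characterization applies to $f^B$ for almost every $B$, and the exceptional set does not depend on $F$. In the problems of Theorem 5.3, every feasible point is properly efficient, but none satisfies the condition, since $H_\rho=-1$ at a point of $\Gamma^w_B$. The almost sure validity of the characterization for all problems with $q$ follower variables is thus also equivalent to $(\mathscr L_q)$.

## 7. CONCLUSION

The regularization by $\varepsilon$-properly efficient responses always converges to the model with weakly efficient responses. For almost every linear perturbation of the follower, it nevertheless recovers the scalarized values of $(S)$ in four cases: $p\le4$, $q\le3$, semialgebraic data, and a sum of follower objectives that is strictly convex in $y$. In these cases, conjugate duality characterizes all properly efficient solutions.

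For unrestricted convex data, the same conclusion follows from the Hausdorff form of the Kakeya conjecture, and a proof of it would establish the Minkowski form. Our dimension criterion leaves the borderline case $\kappa(q+1)=q$ undecided. We also do not claim that the bound $p\le4$ is optimal, since any counterexample would disprove the Kakeya conjecture in its Hausdorff form.
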